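# The Order of Integration Times Matters for Accelerating Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wibisono showed that ideal Hamiltonian Monte Carlo (HMC) with Chebyshev integration times samples a Gaussian of condition number $\kappa$ in $O(\sqrt\kappa\log\frac1\epsilon)$ iterations, in whichever order the times are used. We ask whether the order is still irrelevant when the target is not exactly Gaussian, and show that it is not.

For every deterministic schedule, we estimate from both sides the worst-case contraction over potentials whose Hessian stays within a factor $1\pm\delta$ of a constant matrix. Up to explicit error terms it is $\delta^{\Theta(N)}$, where $N$ is the number of disjoint runs of consecutive iterations that each contract every Gaussian by a factor $\delta$. For arbitrarily small $\delta$, the unpermuted Chebyshev times therefore have the unaccelerated rate $1-\Theta(1/\kappa)$, while a rearrangement of the same times is accelerated. Also, every deterministic schedule needs $\widetilde\Omega(\log\kappa)\log\frac1\epsilon$ iterations, although random times need only $O(\log\frac1\epsilon)$. Finally, we give an explicit strongly log-concave target in the plane on which the unpermuted schedule needs $\Omega(\kappa\log D)$ iterations to mix from distance $D$.

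## 1 Introduction

HMC samples from a density proportional to $e^{-f}$ by repeatedly drawing a velocity and following the Hamiltonian flow for a prescribed integration time. Suppose $f$ is $m$-strongly convex and $L$-smooth, and let $\kappa=L/m$. With a constant integration time, ideal HMC needs order $\kappa\log\frac1\epsilon$ iterations (Chen & Vempala, 2019). Longer constant times can resonate with the target (Mackenzie, 1989; Lee et al., 2021).

For Gaussian targets, Wang & Wibisono (2023) reduce $\kappa$ to $\sqrt\kappa$ with times built from the roots of a Chebyshev polynomial. Their algorithm allows any permutation of these times, and their guarantee does not depend on it. They observe that permuting helps in experiments, and they conjecture that the scheme also accelerates beyond Gaussians. Later work obtains acceleration from *random* times, for Gaussians (Jiang, 2022; Apers et al., 2022) and for log-concave targets (Mitra et al., 2026; Bou-Rabee, 2026b; see also Lu & Wang, 2022). These results do not say what the permutation does, or which deterministic schedules remain fast when the Gaussian is perturbed.

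We answer both questions near the Gaussians. The Gaussian guarantee requires each frequency to be damped *at some point* in the schedule. We show that an arbitrarily small nonlinearity can pass the error from one frequency to another before this happens. A schedule is therefore fast only if it damps all frequencies *repeatedly*, and Theorem 1 shows that the number of repetitions determines its rate. This rules out acceleration for all monotone schedules with times at most $2/\sqrt m$, and it separates deterministic from random times. Theorem 2 gives a planar example in which acceleration already fails at constant accuracy from a polynomially distant start. In particular, the conjecture of Wang and Wibisono is false for the identity permutation.

Order has long been studied for gradient descent with Chebyshev step sizes, where long steps amplify errors. Lebedev & Finogenov (1971) found stable orders, and Agarwal et al. (2021) analyze such orders through products over consecutive steps. Pasechnyuk-Vilensky & Takáč (2026) study the sensitivity of Chebyshev methods to a Hessian that changes from step to step. Non-quadratic counterexamples to acceleration are known for Heavy Ball (Lessard et al., 2016) and for splittings of kinetic Langevin dynamics (Bou-Rabee, 2026a). Our lower bounds need a different mechanism. A step of ideal HMC never increases the total variation error, and the perturbation must come from one time-independent potential.

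## 2 Preliminaries

### 2.1 Hamiltonian Monte Carlo

Let $\nu\propto e^{-f}$ be the target on $\mathbb R^d$. A *schedule* is a deterministic list of positive times $\eta_1,\dots,\eta_K$, and $T$ denotes their sum. In iteration $k$, ideal HMC draws $\xi_k\sim\mathcal N(0,I)$, solves
$$\ddot x=-\nabla f(x),\qquad x(0)=x_{k-1},\qquad \dot x(0)=\xi_k,$$
and sets $x_k=x(\eta_k)$. Each iteration preserves $\nu$. We write $\rho_k$ for the law of $x_k$, $W_2$ for the Wasserstein-2 distance, and $\mathrm{TV}$ for total variation. The letters $c,C$ denote positive absolute constants.

### 2.2 The quadratic case

A *block* is a set $\mathcal B\subseteq\{1,\dots,K\}$ of consecutive indices. Define
$$G(\mathcal B):=\max_{\omega\in[\sqrt m,\sqrt L]}\ \prod_{k\in\mathcal B}|\cos(\omega\eta_k)|,\qquad G(\emptyset):=1 .$$
If $f$ is quadratic with Hessian eigenvalues in $[m,L]$, the iterations in $\mathcal B$ multiply the $W_2$ error by at most $G(\mathcal B)$ (Vishnoi, 2021). We often use that $\cos u\ge e^{-u^2}$ for $|u|\le1$.

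### 2.3 Chebyshev integration time

Let $\Phi_K$ be the Chebyshev polynomial of the first kind, and let $h(\lambda)=\frac{L+m-2\lambda}{L-m}$. The roots of $\Phi_K\circ h$, and the Chebyshev times for a permutation $\sigma$, are
$$r_k=m+(L-m)\sin^2\frac{(2k-1)\pi}{4K},\qquad \eta_k=\frac{\alpha}{\sqrt{r_{\sigma(k)}}},\qquad \alpha=\frac\pi2. \tag{1}$$
We call $\sigma=\mathrm{id}$ the *natural order*. Wang and Wibisono write $\alpha=\frac{\pi}{2\sqrt2}$ because their quadratic has Hessian eigenvalues $2\lambda_j$. All our lower bounds hold for every $\alpha\in[1,\frac\pi2]$.

Their analysis rests on the inequality $|\cos(\frac\pi2\sqrt u)|\le|1-u|$ for $u\ge0$, which gives
$$G(\mathcal B)\le\max_{\lambda\in[m,L]}\prod_{k\in\mathcal B}\Big|1-\frac{\lambda}{r_{\sigma(k)}}\Big|. \tag{2}$$
We also recall that $\Phi_K(h(0))=\frac12(\vartheta^K+\vartheta^{-K})$ with $\vartheta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Hence, for $\kappa\ge9$,
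$$\tfrac12e^{2K/\sqrt\kappa}\le\Phi_K(h(0))\le e^{3K/\sqrt\kappa}. \tag{3}$$

## 3 The rate of a schedule on nearly Gaussian targets

For $0<\delta\le\frac12$, let $\mathcal F_\delta(m,L)$ be the set of smooth potentials, in any dimension, for which some symmetric matrix $\Lambda$ satisfies
$$mI\preceq\Lambda\preceq LI,\qquad (1-\delta)\Lambda\preceq\nabla^2f(x)\preceq(1+\delta)\Lambda\quad\text{for all }x .$$
For a given schedule, let $\mathcal E_\delta$ be the supremum of $W_2(\rho_K,\nu)/W_2(\rho_0,\nu)$ over $f\in\mathcal F_\delta(m,L)$ and all $\rho_0\ne\nu$ with finite second moment.

Our lower bounds also hold in total variation and from a warm start. We say that a schedule *leaves error at least $\epsilon$* on a class if there are $f$ in the class and $\rho_0$ with
$$\tfrac12\le\frac{d\rho_0}{d\nu}\le\tfrac32,\qquad \mathrm{TV}(\rho_K,\nu)\ge\epsilon,\qquad W_2(\rho_K,\nu)\ge\epsilon\,W_2(\rho_0,\nu).$$

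The quantity that controls the rate involves only the Gaussian factors $G$:
$$\textbf{(Block count)}\qquad N:=\text{the largest number of disjoint blocks }\mathcal B\text{ with }G(\mathcal B)\le\delta .$$

**Theorem 1.** *For every schedule and every $0<\delta\le\frac12$:*

*(a) $\mathcal E_\delta\le\delta^{N/2}\,e^{T\sqrt{\delta L}}$.*

*(b) For every $0<\beta\le1$, the schedule leaves error at least $\kappa^{-1/2}(c\beta\delta^3)^{N+1}e^{-\beta K}$ on $\mathcal F_\delta(m,L)$.*

To compare the two bounds, suppose that $\delta\le\kappa^{-3}$ and that all times are at most $2/\sqrt m$, as the Chebyshev times are. Taking $\beta=\delta$ gives
$$\frac N2\log\frac1\delta-\frac{2K}\kappa\ \le\ \log\frac1{\mathcal E_\delta}\ \le\ C(N+1)\log\frac1\delta+\frac K\kappa .$$
The term $K/\kappa$ is the unaccelerated rate, so any acceleration is accounted for by the block count.

The proof uses two lemmas. The first is a routine perturbation of the synchronous coupling bound.

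**Lemma 1.** *Let $f\in\mathcal F_\delta(m,L)$, let $\mathcal B=\{i+1,\dots,j\}$, and let $T_{\mathcal B}=\sum_{k\in\mathcal B}\eta_k$. Then*
$$W_2(\rho_j,\nu)\le\big(G(\mathcal B)+e^{\delta\sqrt L\,T_{\mathcal B}}-1\big)\,W_2(\rho_i,\nu).$$

The second is the key step. For a Gaussian, the error evolves by commuting matrices. The lemma shows that a nearly Gaussian target can realize a family of non-commuting ones.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $W=\mathrm{diag}(w_1,\dots,w_J)$ with $w_j\in[\sqrt m,\sqrt L]$, and let $A$ be symmetric with $\|A\|\le c_0\delta$. Put*
$$M(t):=\cos^2(tW)+\sin^2(tW)\,A,\qquad \mathcal M:=M(\eta_K)\cdots M(\eta_1).$$
*Then the schedule leaves error at least $\|\mathcal M\|/(44\sqrt\kappa)$ on $\mathcal F_\delta(m,L)$.*

Both lemmas are proved in Appendix A. The target in Lemma 2 consists of $J$ high-dimensional isotropic Gaussians whose radii are weakly coupled.

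*Proof of Theorem 1.* (a) Fix $N$ disjoint blocks with $G(\mathcal B)\le\delta$. For one of them, put $u=\sqrt L\,T_{\mathcal B}$. By convexity, its factor in Lemma 1 is at most
$$\delta+e^{\delta u}-1\le\delta+\sqrt\delta\,(e^{\sqrt\delta u}-1)\le\sqrt\delta\,e^{\sqrt\delta u}.$$
Each remaining index $k$ has factor at most $e^{\delta\sqrt L\eta_k}$. Multiplying the factors proves (a).

(b) Let $A$ be $c_0\delta/2$ times the adjacency matrix of the path on $\{1,\dots,J\}$, so that $\|A\|\le c_0\delta$. We will choose $J$ and the $w_j$ below. All entries of $M(t)$ are nonnegative. Hence $\|\mathcal M\|\ge\mathcal M_{1,J}$ is at least the weight of any one walk from state $1$ to state $J$, read from $k=K$ down to $k=1$. At index $k$, staying in state $j$ has weight $\cos^2(w_j\eta_k)$, and moving to $j+1$ has weight $\frac{c_0\delta}2\sin^2(w_j\eta_k)$.

We build the frequencies and the walk together. Suppose the walk has just entered state $j$, and the indices $1,\dots,\ell$ remain. Initially $j=1$ and $\ell=K$. Let $a\in\{1,\dots,\ell+1\}$ be smallest with $G(\{a,\dots,\ell\})>\delta$, and let $w_j$ attain this maximum. With $q_k=\cos^2(w_j\eta_k)$, we have $\prod_{k=a}^\ell q_k\ge\delta^2$, and by telescoping
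$$\prod_{k<a}q_k+\sum_{i<a}(1-q_i)\prod_{i<k<a}q_k=1. \tag{4}$$

If the first term of (4) is at least $\frac12$, set $J=j$ and stay in state $j$ to the end. This has weight at least $\delta^2/2$.

Otherwise the sum in (4) exceeds $\frac12$. Since $\sum_{l\ge1}\beta e^{-\beta l}\le1$, there is an $i<a$ whose term is at least $\frac\beta2e^{-\beta(a-i)}$. Stay in state $j$ at the indices $\ell,\dots,i+1$, and move to $j+1$ at index $i$. This has weight at least
$$\tfrac14c_0\beta\delta^3\,e^{-\beta(\ell-i+1)}.$$
It uses up the block $\{i,\dots,\ell\}$, which has $G\le\delta$ by the minimality of $a$. Now repeat with $\ell$ replaced by $i-1$.

The second case occurs at most $N$ times. Therefore $\|\mathcal M\|\ge\frac{\delta^2}2(\frac14c_0\beta\delta^3)^Ne^{-\beta K}$, and Lemma 2 completes the proof. $\square$

In the rest of this section $\kappa\ge50$. We state the lower bounds on the subclass $\mathcal F_\delta(2m,L/2)$, whose members are $m$-strongly convex and $L$-smooth. The failures below are thus not caused by misspecified constants.

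### 3.1 Monotone schedules do not accelerate

Let $V$ be the total variation of the sequence $\log\max\{\eta_k,1/\sqrt L\}$.

**Corollary 1.** *Suppose $\delta\le1/\kappa$ and $\eta_k\le2/\sqrt m$ for all $k$. On $\mathcal F_\delta(2m,L/2)$, the schedule leaves error at least*
$$\exp\Big(-C\Big[\frac K\kappa+\big(1+K^{1/3}V^{2/3}\big)\log\frac1\delta\Big]\Big).$$

A monotone schedule has $V\le\log\kappa$, so its exponent is $O(K/\kappa)$ for large $K$. Any list of times can be sorted. Hence *no* choice of times in this range has an accelerated guarantee that holds in every order. More generally, acceleration requires $V$ to grow linearly in $K$.

*Proof.* Rescale so that $m=1$. The admissible frequencies are now $[\sqrt2,\sqrt{\kappa/2}]$. Consider a block with $G\le\delta$. Let $n$ be its length, $v$ the variation inside it, and $t$ its largest time.

If $t<5/\sqrt\kappa$, the frequency $\sqrt2$ gives $\delta\ge e^{-50n/\kappa}$. There are at most $50K/(\kappa\log\frac1\delta)$ disjoint blocks of this kind.

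If $t\ge5/\sqrt\kappa$, then $\omega=\pi/t$ is admissible. When $v\le1/\pi$, every time in the block lies in $[te^{-v},t]$. Then $|\omega\eta_k-\pi|\le\pi v$, and so $\frac12\ge e^{-\pi^2nv^2}$. Thus $nv^2\ge\pi^{-2}\log2$, which also holds when $v>1/\pi$. By Hölder's inequality, the number of disjoint blocks of this kind is at most
$$C\sum n^{1/3}v^{2/3}\le CK^{1/3}V^{2/3}.$$
Now apply Theorem 1(b) with $\beta=\delta$. $\square$

For the Chebyshev times this bound is sharp, and the order alone is responsible for it.

**Corollary 2.** *Fix $0<\delta\le\kappa^{-3}$ and use the times (1).*

*(i) In every order, $\mathcal E_\delta\le e^{-K/(4\kappa)}$.*

*(ii) In the natural order and in its reverse, $\mathcal E_\delta\ge e^{-CK/\kappa}$ for all sufficiently large $K$.*

*(iii) If $s=\lceil2\sqrt\kappa\rceil$ divides $K$, there is an explicit order with $\mathcal E_\delta\le e^{-K/\sqrt\kappa}$.*

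*Proof.* Part (ii) follows from Corollary 1. For the other parts, note that $\sqrt L\,\eta_k\le2\sqrt\kappa$.

(i) At least half of the roots are at least $\frac{L+m}2$. For the corresponding steps, (2) gives $G(\{k\})\le1-1/\kappa$. Apply Lemma 1 to each single step, using $e^{2\delta\sqrt\kappa}-1\le\frac1{100\kappa}$.

(iii) We use the identity $\Phi_K=\Phi_{K/s}\circ\Phi_s$, which also underlies the orders of Lebedev and Finogenov. For each zero $y$ of $\Phi_{K/s}$, run consecutively the $s$ roots $r$ with $\Phi_s(h(r))=y$. For this block, (2) and (3) give
$$G\le\max_{\lambda\in[m,L]}\left|\frac{\Phi_s(h(\lambda))-y}{\Phi_s(h(0))-y}\right|\le\frac{2}{e^4/2-1}\le\frac1{13}.$$
Also $\delta\sqrt L\,T_{\mathcal B}\le6/\kappa^2$, so by Lemma 1 the block has factor at most $\frac1{10}$. Since $s\le2.2\sqrt\kappa$, we have $10^{-K/s}\le e^{-K/\sqrt\kappa}$. $\square$

### 3.2 Deterministic versus random integration times

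The next bound applies to every schedule, in any order and with arbitrarily long times.

**Corollary 3.** *Fix $0<\delta\le\frac12$. Let $\kappa$ be sufficiently large in terms of $\delta$, and let $\epsilon\le1/\kappa$. Every schedule with*
$$K\le c\,\frac{\log\kappa}{(\log\log\kappa)^2}\,\log\frac1\epsilon$$
*leaves error at least $\epsilon$ on $\mathcal F_\delta(2m,L/2)$.*

*Proof.* Take $m=1$ and $n=\lfloor\log\kappa/(4\log\log\kappa)\rfloor$, so that $(4n)^n\le\sqrt\kappa/2$. Consider a block of at most $n$ indices. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le(4n)^n$ such that $\sqrt2\,q\,\eta_k$ is within $\pi/(4n)$ of $\pi\mathbb Z$ for every $k$ in the block. The frequency $\sqrt2\,q$ is admissible, so $G\ge e^{-\pi^2/(16n)}>\frac12$. Hence $N\le K/n$.

By Theorem 1(b) with $\beta=1/n$, for large $\kappa$ the schedule leaves error at least
$$\kappa^{-1/2}\big(c\delta^3/(en)\big)^{K/n+1}\ \ge\ \sqrt\epsilon\,(\log\kappa)^{-2(K/n+1)}.$$
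This is at least $\epsilon$ under the stated bound on $K$. $\square$

The growing factor in front of $\log\frac1\epsilon$ disappears if the target is exactly Gaussian or if the times are random.

For Gaussians, take $\eta_k=2^{k-1}\pi/(\sqrt m+\sqrt L)$. Viète's identity $\prod_{k=1}^K\cos(2^{k-1}\theta)=\sin(2^K\theta)/(2^K\sin\theta)$ gives $G(\{1,\dots,K\})\le\sqrt\kappa\,2^{-K}$. So $O(\log\frac1\epsilon)$ iterations suffice when $\epsilon\le1/\kappa$.

For independent times uniform on $[0,2\sqrt{3/m}]$, Mitra et al. (2026, Theorem 1) prove $\mathrm{KL}(\rho_K\|\nu)\le(17/18)^K\,\mathrm{KL}(\rho_0\|\nu)$. Their result covers every $m$-strongly convex $C^2$ potential with Lipschitz gradient and all our warm starts. By Pinsker's inequality, $O(\log\frac1\epsilon)$ iterations then give total variation error $\epsilon$. Corollary 3 shows that this iteration count cannot be derandomized.

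## 4 Sampling from a hard distribution in the plane

The hard targets of Section 3 are high-dimensional and depend on $K$. For the natural order, one planar target suffices if we allow it to be far from Gaussian.

Let $m=1$, $L=\kappa$, $b=2/\kappa$ and $\gamma=D^{-1/2}$. Let $\mathrm{hub}$ be the Huber function, with $\mathrm{hub}(0)=0$ and $\mathrm{hub}'(x)=\max\{-1,\min\{1,x/b\}\}$. Define
$$F(x,y):=\tfrac12(x^2+y^2)+\mathrm{hub}(x)+\tfrac\gamma2(x-y)_+^2,\qquad f(z):=D^2F(z/D). \tag{5}$$
For $\kappa\ge6$ and $D\ge1$, the potential $f$ is $1$-strongly convex and $\kappa$-smooth, and its minimizer is the origin.

**Theorem 2.** *Let $\kappa$ exceed an absolute constant, and let $D\ge\kappa^{16}$. There is a starting point $z_0$ with $\|z_0\|\le D$ such that, for every horizon $K\le\frac1{3200}\kappa\log D$, ideal HMC for (5) with the Chebyshev times in their natural order has*
$$\mathrm{TV}(\rho_K,\nu)\ge\tfrac12\qquad\text{and}\qquad W_2(\rho_K,\nu)\ge1 .$$

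On a planar Gaussian with the same $m$ and $L$, the same scheme reaches $W_2<1$ in $O(\sqrt\kappa\log D)$ iterations.

The proof is in Appendix B. It is a discrete, dissipative form of the phase locking known in physics as autoresonance (Fajans & Friedland, 2001). The half-period of the $x$ coordinate shrinks with its amplitude. When the integration time drops slightly below the half-period, the particle loses just enough energy to stay near resonance. It therefore survives all the long steps, and it keeps $y$ away from equilibrium while doing so. Afterwards only short steps remain, and these relax $y$ at the unaccelerated rate.

## 5 Discussion and outlook

The permutation plays no role in the Gaussian guarantee for Chebyshev integration time. In every sufficiently small neighborhood of the Gaussians, however, it decides between $\sqrt\kappa$ and $\kappa$. This supports Wang and Wibisono's advice to permute, and the block count identifies the permutations that work there.

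Our results have several limits. They concern ideal HMC, without discretization. The upper bounds are perturbative, and we do not address whether some order accelerates on the whole strongly log-concave class. The two sides of Theorem 1 differ by a constant factor in the exponent, and we have not quantified the dimension needed in Lemma 2. Finally, Corollary 3 counts iterations and not total integration time, and we do not claim that its dependence on $\kappa$ is optimal.

## A Proofs of the lemmas in Section 3

### A.1 Proof of Lemma 1

Run two chains with the same velocities. During one iteration their difference solves $\ddot z=-H(t)z$ with $\dot z(0)=0$, where $H(t)$ is an average of Hessians of $f$. Hence $\|\Lambda^{-1/2}(H(t)-\Lambda)\|\le\delta\sqrt L$. We have $z(t)=Z(t)z(0)$, where
$$Z(t)=\cos(t\sqrt\Lambda)-\int_0^t\sin\big((t-s)\sqrt\Lambda\big)\,\Lambda^{-1/2}\big(H(s)-\Lambda\big)Z(s)\,ds .$$
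Grönwall's inequality gives $\|Z(t)\|\le e^{\delta\sqrt Lt}$. So iteration $k$ multiplies the difference by $\cos(\eta_k\sqrt\Lambda)+E_k$, where $\|E_k\|\le e^{\delta\sqrt L\eta_k}-1$.

Expand the product of these matrices over $\mathcal B$. The term with no $E_k$ has norm at most $G(\mathcal B)$. The other terms have total norm at most
$$\prod_{k\in\mathcal B}(1+\|E_k\|)-1\le e^{\delta\sqrt L\,T_{\mathcal B}}-1 .$$
This holds for every realization. Starting from an optimal coupling of $\rho_i$ and $\nu$ proves the lemma. $\square$

### A.2 Proof of Lemma 2

We may assume $\mathcal M\ne0$. Put $\varepsilon=c_0\delta$, with $c_0\le\frac1{16}$ to be chosen. The proof uses the classical fact that radial motion in high dimension is asymptotically harmonic (see Witten, 1980).

**Step 1: the potential.** Write $W(I+A)W=O^\top\Omega^2O$, where $O$ is orthogonal and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_J)\succ0$. Then $(1-\varepsilon)m\le\omega_j^2\le(1+\varepsilon)L$. The matrix $S:=WO^\top\Omega^{-1}$ satisfies
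$$SS^\top=(I+A)^{-1},\qquad S\Omega^2S^\top=W^2,\qquad S\Omega^2S^{-1}=W^2(I+A). \tag{6}$$
Set $B:=2(S^\top S-I)$. Since $S^\top S$ and $SS^\top$ have the same eigenvalues, $\|B\|\le4\varepsilon$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $n\ge81$ and $x=(x^1,\dots,x^J)\in(\mathbb R^n)^J$, define
$$u_j(x):=\omega_j\|x^j\|-\sqrt n,\qquad g_n(u):=\chi\big(\|u\|/n^{1/4}\big)\,u^\top Bu,$$
$$f_n(x):=\tfrac12\sum_j\omega_j^2\|x^j\|^2+g_n(u(x)).$$
We have $\|\nabla^2g_n\|\le C\varepsilon$ and $\|\nabla g_n\|\le C\varepsilon n^{1/4}$, with $C$ independent of $J$ and $n$.

Use the variables $y^j=\omega_jx^j$. On the support of $g_n\circ u$ we have $\|y^j\|\ge\sqrt n-2n^{1/4}\ge n^{1/4}$, so $f_n$ is smooth. The $y$-Hessian of $g_n\circ u$ acts as $\nabla^2g_n$ on the span of the $J$ radial directions. On the tangential directions of the $j$th factor it acts as the scalar $\partial_jg_n/\|y^j\|$. Its norm is therefore at most $C\varepsilon$, and $\nabla^2f_n$ lies between $(1\pm C\varepsilon)\,\Omega^2\otimes I_n$.

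Obtain $\Lambda$ from $\Omega^2\otimes I_n$ by moving each $\omega_j^2$ to the nearest point of $[m,L]$. This shows that $f_n\in\mathcal F_\delta(m,L)$ when $c_0$ is small enough.

**Step 2: the stationary law.** Under $\nu_n\propto e^{-f_n}$, the vector $u$ has density proportional to
$$e^{-g_n(u)}\prod_j\big(1+u_j/\sqrt n\big)_+^{n-1}\,e^{-\sqrt n\,u_j-u_j^2/2}.$$
As $n\to\infty$, this converges pointwise to $e^{-u^\top(I+B)u}$, and it is bounded by $\exp(\sum_j|u_j|-\|u\|^2/4)$. Put $p:=Su$. By (6), $u^\top(I+B)u=p^\top(I-A)p$. So $p$ converges in law to $\mathcal N(0,\Sigma)$, where $\Sigma=\frac12(I-A)^{-1}$.

**Step 3: the dynamics.** At the start of an iteration, let $v_j$ be the radial component of the new velocity in the $j$th factor. Let $\sqrt n+\zeta_j$ be the norm of its tangential component. By rotation invariance, these $2J$ variables are independent of one another and of the past. Moreover, $v_j\sim\mathcal N(0,1)$, and $\zeta_j$ converges in law to $\mathcal N(0,\frac12)$.

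The force on $x^j$ is parallel to $x^j$, so each factor conserves its angular momentum. Hence $\dot u(0)=\Omega v$, and as long as $\|u\|\le n^{1/4}$,
$$\ddot u_j=\omega_j^2\left[\frac{(\sqrt n+u_j(0))^2(\sqrt n+\zeta_j)^2}{(\sqrt n+u_j)^3}-(\sqrt n+u_j)-2(Bu)_j\right].$$
The fraction equals $\sqrt n+2u_j(0)+2\zeta_j-3u_j+O(n^{-1/2})$, uniformly on compact sets. The limiting equation is therefore
$$\ddot u=-4\Omega^2S^\top S\,u+2\Omega^2\big(u(0)+\zeta\big).$$
By (6), in terms of $p$ it reads
$$\ddot p=-4W^2p+2W^2(I+A)\big(p(0)+S\zeta\big).$$
Its solution is linear in $(p(0),v,\zeta)$, and the coefficient of $p(0)$ is
$$\cos(2tW)+\tfrac12\big(I-\cos(2tW)\big)(I+A)=M(t).$$

By Grönwall's inequality, the solutions for finite $n$ converge to the limiting solution, uniformly for bounded $t$ and bounded $(u(0),v,\zeta)$. Start the chain from $\nu_n$, and keep $K$ fixed. By the extended continuous mapping theorem, $(p(x_0),\dots,p(x_K))$ converges in law to a centered Gaussian sequence with
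$$p_k=M(\eta_k)\,p_{k-1}+(\text{noise independent of the past}).$$
Each $p_k$ has covariance $\Sigma$, and $\mathbb E[p_Kp_0^\top]=\mathcal M\Sigma$.

**Step 4: the initial distribution.** Choose $\theta_0,\theta_1\in\mathbb R^J$ so that $X=\theta_0^\top p_0$ and $Y=\theta_1^\top p_K$ are standard normal with correlation
$$\varrho=\|\Sigma^{-1/2}\mathcal M\Sigma^{1/2}\|\ge\tfrac12\|\mathcal M\| .$$
Let $\varphi_i(x)=\sin(\theta_i^\top p(x))$, and define $\rho_0$ by
$$\frac{d\rho_0}{d\nu_n}=1+\tfrac14\big(\varphi_0-\mathbb E_{\nu_n}\varphi_0\big)\in\big[\tfrac12,\tfrac32\big].$$
With the covariance taken in the stationary chain, Step 3 gives
$$\int\varphi_1\,d(\rho_K-\nu_n)=\tfrac14\mathrm{Cov}\big(\varphi_0(x_0),\varphi_1(x_K)\big)\ \longrightarrow\ \tfrac14\mathbb E[\sin X\sin Y]=\frac{\sinh\varrho}{4e}.$$
Fix $n$ so large that the integral is at least $\varrho/11$. Since $|\varphi_1|\le1$, we get $\mathrm{TV}(\rho_K,\nu_n)\ge\varrho/22\ge\|\mathcal M\|/44$.

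The Lipschitz constant of $\varphi_1$ is at most $\|\theta_1\|\,\|S\|\max_j\omega_j\le2\sqrt L$. Hence $W_2(\rho_K,\nu_n)\ge\varrho/(22\sqrt L)$. On the other hand, $f_n$ is $\frac m2$-strongly convex, so Talagrand's inequality (Otto & Villani, 2000) gives
$$W_2^2(\rho_0,\nu_n)\le\frac4m\mathrm{KL}(\rho_0\|\nu_n)\le\frac4m\chi^2(\rho_0\|\nu_n)\le\frac1{4m}.$$
Thus $W_2(\rho_K,\nu_n)\ge\frac{\varrho}{11\sqrt\kappa}W_2(\rho_0,\nu_n)$, which proves the lemma. $\square$

## B Proof of Theorem 2

We work in the variables $(x,y)=z/D$. The chain then follows the flow of $F$, with velocities $\gamma^2\xi_k$. Under the hypotheses,
$$\gamma\kappa K^2\le D^{-5/16}\log^2D, \tag{7}$$
which is smaller than any given absolute constant once $\kappa$ is large.

**Step 1: the half-period.** Let $U(x)=x^2/2+\mathrm{hub}(x)$. Released from rest at $a\ge b$, the solution of $\ddot x=-U'(x)$ equals $(1+a)\cos t-1$ until it reaches $b$. It comes to rest at $-a$ at time
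$$\tau(a)=2\arccos\frac{1+b}{1+a}+\int_{-b}^b\frac{dx}{\sqrt{2(U(a)-U(x))}} .$$

Let $16b\le a\le1$. The first term lies between $2\sqrt{a-b}$ and $2\sqrt{2a}$. Its derivative is
$$\frac{2(1+b)}{(1+a)\sqrt{(a-b)(2+a+b)}}\in\Big[\frac1{2\sqrt a},\frac2{\sqrt a}\Big].$$
In the integral, $2(U(a)-U(x))\ge a$. So the integral is at most $2b/\sqrt a$, and its derivative lies in $[-4ba^{-3/2},0]$. Therefore
$$1.9\sqrt a\le\tau(a)\le3\sqrt a,\qquad \frac1{4\sqrt a}\le\tau'(a)\le\frac2{\sqrt a}. \tag{8}$$

Set $\eta_0:=\alpha$. Whenever $\eta_k\ge12\sqrt b$, (8) gives a unique *resonant amplitude* $a_k\in[16b,0.69]$ with $\tau(a_k)=\eta_k$. We start the chain at $(x_0,y_0)=(a_0,\gamma)$, which does not depend on $K$.

**Step 2: the slow coordinate.** By variation of constants,
$$y_k=y_{k-1}\cos\eta_k+\gamma^2\xi_k[2]\sin\eta_k+P_k,\qquad P_k:=\gamma\int_0^{\eta_k}\sin(\eta_k-s)\,\big(x(s)-y(s)\big)_+\,ds .$$
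Put $P_0:=\gamma$. Since $\eta_k\le\pi/2$, all $P_k$ and $\cos\eta_k$ are nonnegative. So for every $0\le j\le K$,
$$Dy_K\ge Z+DP_j\prod_{k>j}\cos\eta_k, \tag{9}$$
where $Z$ is a centered Gaussian of variance at most $1$.

We will show that for some $j$, with probability at least $0.99$, the last term of (9) is at least $D^{1/4}$. This suffices. Indeed, $Dy_K\ge10$ then holds with probability at least $0.9$, whereas
$$\mathbb E_\nu\|z\|^2\le\mathbb E_\nu\langle z,\nabla f(z)\rangle=2 .$$
Hence $\mathrm{TV}(\rho_K,\nu)\ge0.88$ and $W_2(\rho_K,\nu)\ge\sqrt{90}-\sqrt2$.

Suppose first that $K\le2^{17}\sqrt\kappa$, and take $j=0$. Euler's product for the cosine gives $\cos(\frac\pi2\sqrt u)\ge(1-u)^2$ on $[0,1]$. By (3),
$$\prod_{k=1}^K\cos\eta_k\ge\prod_{k=1}^K(1-1/r_k)^2=\Phi_K(h(0))^{-2}\ge e^{-6K/\sqrt\kappa}.$$
This is at least an absolute constant, and $DP_0=\sqrt D$, so the claim holds. From now on, $K>2^{17}\sqrt\kappa$.

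**Step 3: the resonant amplitudes decrease slowly.** Let $k_*$ be the last index with $\eta_k\ge12\sqrt b$. The function $\sqrt{1+(\kappa-1)\sin^2\phi}$ is $\sqrt\kappa$-Lipschitz and at least $1$. So by (1),
$$0\le\eta_k-\eta_{k+1}\le2\eta_k\sqrt\kappa/K\qquad(0\le k<K).$$
Together with $r_K\ge\kappa/2$, this gives $1\le k_*<K$, and $\eta_k\le20/\sqrt\kappa$ for all $k\ge k_*$.

For $1\le k<K$ we also have
$$r_{k+1}-r_k=(\kappa-1)\sin\frac{k\pi}K\sin\frac\pi{2K}\ge\frac\kappa{K^2},$$
and so $\eta_k-\eta_{k+1}\ge1/(2\sqrt\kappa K^2)$. By (8), these bounds become
$$\frac1{\kappa K^2}\le a_k-a_{k+1}\le\frac{24}{2^{17}}\,a_k\qquad(1\le k<k_*). \tag{10}$$
The upper bound in (10) also holds for $k=0$.

**Step 4: noise and coupling are small.** With probability at least $1-2K\gamma^2\ge0.99$, every refreshed velocity has norm at most $\gamma$. We work on this event. The energy never exceeds $F(x_0,y_0)+K\gamma^2/2\le2$. So $\|(x,y)\|\le2$ at all times, and the coupling force $\gamma(x-y)_+$ is at most $4\gamma$. Variation of constants and (7) then give $|y|\le6K\gamma\le b$ at all times.

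Consider an iteration that starts with $|x|=a\in[16b,1]$ and lasts at most $\tau(a)$. Let $\bar x$ solve $\ddot{\bar x}=-U'(\bar x)$ from rest at the same point, and let $w=x-\bar x$. As long as $|w|\le b$,
$$|\ddot w|\le H(t)|w|+4\gamma,\qquad H(t):=1+b^{-1}\mathbf 1\{|\bar x(t)|\le2b\}.$$
The path $\bar x$ crosses $[-2b,2b]$ at most once, with speed at least $\sqrt a$. Hence $\int H\,dt\le3\sqrt a+4/\sqrt a\le7/\sqrt a$.

The quantity $R=|w|+\sqrt a\,|\dot w|$ satisfies $R(0)\le\gamma$ and, almost everywhere,
$$\dot R\le\big(a^{-1/2}+\sqrt a\,H\big)R+4\gamma .$$
The coefficient of $R$ has integral at most $10$. By Grönwall's inequality,
$$|x-\bar x|\le13e^{10}\gamma . \tag{11}$$
By (7) this is less than $b$, so (11) holds throughout the iteration.

**Step 5: the chain stays near resonance.** We claim that for $1\le k\le k_*$,
$$a_k\le(-1)^{k-1}x_{k-1}\le\tfrac54a_k . \tag{12}$$
For $k=1$ this follows from Step 3. Suppose it holds for some $k<k_*$. Write $a=|x_{k-1}|=(1+u)a_k$ with $0\le u\le\frac14$. By (8), the mismatch $\Delta=\tau(a)-\eta_k$ is nonnegative and satisfies
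$$\frac{u^2a_k}{32}\le\Delta^2\le4u^2a_k .$$

Put $a'=(1+a)\cos\Delta-1$. Then $a-a'=(1+a)(1-\cos\Delta)\in[\Delta^2/4,\Delta^2]$, and therefore
$$a_k\le(1+u-4u^2)\,a_k\le a'\le\Big(1+u-\frac{u^2}{128}\Big)a_k\le\big(\tfrac54-2^{-11}\big)a_k .$$
By the symmetry $\bar x(\tau(a)-\Delta)=-\bar x(\Delta)$ and Step 1, the unperturbed path ends at $(-1)^ka'$. By (11), $(-1)^kx_k$ is within $13e^{10}\gamma$ of $a'$. By (7), this error is at most $\min\{1/(\kappa K^2),\,2^{-12}a_k\}$. Now (10) gives
$$a_{k+1}\le(-1)^kx_k\le\big(\tfrac54-2^{-12}\big)a_k\le\tfrac54a_{k+1},$$
which proves (12).

**Step 6: a late push.** Let $j$ be whichever of $k_*-1$ and $k_*$ is odd. By (12), $x_{j-1}\ge16b$. Since $|\ddot x|\le4$, for $0\le s\le\sqrt b$ in iteration $j$ we have
$$x(s)-y(s)\ge16b-\gamma-2b-b\ge b,\qquad \sin(\eta_j-s)\ge\sqrt b .$$
Hence $P_j\ge\gamma b^2$. All later times are at most $20/\sqrt\kappa$, so
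$$DP_j\prod_{k>j}\cos\eta_k\ge D^{1/2}\,b^2\,e^{-400K/\kappa}\ge D^{1/2}D^{-1/8}D^{-1/8}=D^{1/4}.$$
By Step 2, this completes the proof. $\square$
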